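# Pay Only for the Description: Communication-Efficient Simulation of Stable Federated Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter freezing rests on the observation that an uncompressed federated run has a short approximate description. We ask whether clients can reproduce such a run with about that much communication, although none of them ever sees it. We prove that they can when training is stable. Let κ be a known bound on the accumulated effect of a perturbation; κ = O(1) when every round contracts by a constant factor. Suppose that a bounded T-round run is within root-mean-square distance δ of a B-bit description in any fixed code with bounded codewords. Given B, δ and public randomness, our protocol follows that run online, with high probability, to error 9√κ·δ. It uses Õ(T + κB) bits per client and the usual amount of local training. Dimension enters only through logarithms, and client data may be arbitrarily heterogeneous. Both factors are necessary for arbitrary protocols, even in strongly convex gradient descent: √κ up to a constant, and κ up to logarithms. For parameter freezing the cost is Õ(T + κ(K+1)), where K counts the scalar updates of a schedule chosen in hindsight. Without stability, we prove an Õ(T + B) bound relative to the trajectory that actually occurs.**

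***Index Terms*—Federated learning, parameter freezing, description length, communication complexity.**

## I. Introduction

In federated learning (FL), $n$ clients train a $d$-parameter model by averaging local updates over $T$ rounds [2]. Each client exchanges about $dT$ numbers. Chen et al. [1] observed that many parameters become stable early, sometimes only for a while. Their Adaptive Parameter Freezing (APF) stops synchronizing these parameters for adaptively chosen periods. Its convergence proof assumes that the skipped updates would have nearly cancelled [1, Assumption 4], and it gives no bound on communication.

What these measurements show is that the *uncompressed* run has a short approximate description, namely a list of the occasions on which each parameter moves. This raises a general question. **If the run we would have obtained without compression has a short description, can the clients reproduce it with about that many bits?**

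There are three obstacles. Each client holds only a share of the update, and the shares need not be compressible. The description is known only in hindsight. Finally, every compression error changes all later updates, while the hypothesis says nothing about the perturbed run.

We address these obstacles with *Posterior Synchronization* (PS). The clients maintain a common distribution over descriptions of the whole run, refine it using random projections of their average update, and train from its mean. Our contributions are as follows.

- For bounded runs with known sensitivity $\kappa$, a $B$-bit description of accuracy $\delta$ suffices for error $9\sqrt\kappa\,\delta$ with $\tilde O(T+\kappa B)$ bits per client (Theorem 1). The protocol is given the code, $B$ and $\delta$, but not the description.
- For arbitrary bounded dynamics and a code that covers their range, PS competes with the shortest description of the realized trajectory (Theorem 2).
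- Reducing the error to $\sqrt\kappa\,\delta/30$ can require $\Omega(d)$ bits even when $B=1$ (Theorem 3). Whatever error factor is allowed, $\Omega(\kappa B/\log\kappa)$ bits can be required (Theorem 4).
- For freezing schedules, the distribution factorizes over parameters, so PS needs no enumeration of descriptions (Corollary 1).

## II. Background

### A. Federated Learning: The Model

In round $t$, client $i$ has a private map $\Phi_t^i:\mathbb R^d\to\mathbb R^d$ representing its local training. We condition on the mini-batches, so these maps are fixed. The *uncompressed run* is

$$x_0=0,\qquad x_t=\Phi_t(x_{t-1}),\qquad \Phi_t=\frac1n\sum_{i=1}^n\Phi_t^i .$$

Clients communicate with a server and have public random coins. A protocol produces shared models $y_1,\dots,y_T$, determined by the messages and the coins. We count bits in both directions and measure error by

$$\|y-x\|_T=\Big(\frac1T\sum_{t=1}^T\|y_t-x_t\|^2\Big)^{1/2}.$$

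### B. Prior Arts and Their Limitations

Error-feedback analyses bound the harm caused by a given compressor [3], [4]. Sahu et al. [5] ask for the smallest total error under a communication budget. They set that problem aside because errors alter later updates, and solve a version with fixed input vectors. Sketching and shared random projections [6], [7], and sparsified mirror descent [8], save communication under particular assumptions on gradients, Hessians or norms.

Two other lines of work are closer to our question. Online tracking competes with the best message schedule in hindsight, for one observer [9] or several [10]. Compression-based sensing recovers a signal from a number of projections governed by its code length [11]. In both, the signal that defines the benchmark can be measured. Ours cannot, because the uncompressed run is never executed.

## III. Motivating Exploration

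### A. Maturity as a Short Description

A *code* is a finite set of trajectories $z=(z_1,\dots,z_T)$ with lengths $B(z)\ge0$ satisfying $\sum_z2^{-B(z)}\le1$.

A freezing schedule with $K$ scalar updates is described by their times, indices and rounded values. Low-rank updates and extrapolation rules give other codes, and two codes can be merged at the cost of one extra bit. More generally, whenever clients compute their shared models from a broadcast, that broadcast is a codeword once the public coins are fixed. Description length therefore benchmarks even a server that knows all the data and the future.

### B. Sensitivity of Training

**Assumption 1 (Stability).** There are known numbers $\rho_t\ge 0$ such that, for all $y$,

$$\|\Phi_t(y)-x_t\|\le\rho_t\|y-x_{t-1}\|.$$

Define

$$\omega_T=1,\qquad \omega_t=1+\rho_{t+1}^2\,\omega_{t+1}, \tag{1}$$

and fix a *sensitivity* $\kappa\ge\max_t\omega_t$. A single unit perturbation then causes total squared error at most $\kappa$.

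For example, consider FedAvg with $E$ local steps of size $\gamma\le1/L$ on $L$-smooth sample losses. The usual Lipschitz bounds for a gradient step (see [12]) give the following, with no similarity assumption between clients.

- For $\mu$-strongly convex losses, $\rho_t=(1-\gamma\mu)^E$, and $\kappa=1+1/(2\gamma\mu E)$ suffices.
- For convex losses, $\kappa=T$ suffices.
- For nonconvex losses with step size at most $c/(LEt)$ in round $t$, $\kappa=T^{1+2c}$ suffices.

## IV. Posterior Synchronization

### A. Lessons Learned From Strawman Solutions

In round $t$, the clients hold shares of the *target* $\tilde x_t=\Phi_t(y_{t-1})$. Let $z$ be a good description of the uncompressed run.

*Decoding to the nearest codeword.* The codeword nearest to $\tilde x_t$ can be twice as far from $z_t$ as $\tilde x_t$ is. Unless each round contracts by more than a factor of two, the resulting error bound grows with $T$. We will instead use a mean of codewords, which behaves like a projection onto a convex set.

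*Tracking the target to a fixed tolerance.* An error $\delta$ in each round can accumulate to order $\kappa\delta$. The targets may then be much farther than $\delta$ from $z$, and nothing bounds the cost of tracking them. We will instead bound error and cost through one inequality.

### B. The Protocol

Rescale so that $\delta=1$. Suppose that every codeword entry $z_t$ has norm at most $\Lambda$, where $\Lambda\ge1$, and every target has norm at most $3\sqrt\kappa\Lambda$. Given a length $B\ge1$ and a failure probability $p\in(0,1)$, put

$$A=7\kappa,\qquad \eta=\frac1{24},\qquad \ell=C\ln\frac{2ndT\kappa\Lambda B}{p},$$

where $C$ is a sufficiently large absolute constant.

**Projections.** For a fresh public uniform $\sigma\in\{\pm1\}^d$, each client rounds $50A\langle\sigma,\tilde x_t^i\rangle$ to an integer, where $\tilde x_t^i=\Phi_t^i(y_{t-1})$. The sum determines $A\langle\sigma,\tilde x_t\rangle$ to within $1/100$. Its magnitude is $O(nA\Lambda\sqrt{\kappa d})$, so clients can send residues modulo an integer of that order, and the server returns their sum. One projection thus costs $O(\ell)$ bits per client, however large the shares are.

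**Steps.** All clients keep the same distribution $\pi$ on the code, initially proportional to $2^{-B(z)}$. One *step* in round $t$ proceeds as follows.

1. Compute the *center* $y=\mathbb E_\pi z_t$. Write
$$u=u(z)=z_t-y,\qquad D=D(z)=\|u\|^2+1,\qquad Q=\mathbb E_\pi D.$$
The *residual* $r=A(\tilde x_t-y)$ is accessible through projections.
2. *Probe* the residual with $O(\ell)$ projections. Let $R$ be $1.1$ times the larger of $1$ and the root mean square of the estimates of $\langle\sigma,r\rangle$.
3. Let $\tau>0$ solve $\mathbb E_\pi[De^{-\eta\tau D/2}]=Q/2$. Choose the *weight*
$$w=\min\{1/(\ell R^2),\ \tau,\ \text{weight remaining in this round}\}.$$
4. Take one more projection $\sigma$. Let $b$ be the estimate of $\langle\sigma,r\rangle$, clipped to $[-\sqrt\ell R,\sqrt\ell R]$.
5. Multiply $\pi(z)$ by
$$\varphi(z)=\exp\big(\eta w\,(2b\langle\sigma,u\rangle-D)\big)$$
and renormalize.

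Call a probe *accurate* if

$$\max(\|r\|,1)\le R\le1.2\max(\|r\|,1). \tag{2}$$

The root mean square of $k$ independent Rademacher projections is within $5\%$ of the norm except with probability $2e^{-\Omega(k)}$ [13]. Thus each probe is accurate with conditional probability at least $1-e^{-\ell}$.

**Rounds.** Set $y_0=0$, $B'=B+\ln(4/p)$ and $W=B'/(\kappa^2T)$. In round $t$, each client evaluates $\Phi_t^i(y_{t-1})$ once. Steps continue until their weights sum to $W\omega_t$. The shared model $y_t$ is the weighted average of their centers.

### C. Analysis

**Theorem 1 (Simulation).** *Suppose Assumption 1 holds, and all $x_t$ and all codeword entries have norm at most $\Lambda\delta$. Suppose some codeword satisfies $B(z)\le B$ and $\|z-x\|_T\le\delta$. Then, with probability at least $1-p$, PS achieves*

$$\|y-x\|_T\le9\sqrt\kappa\,\delta$$

*and each client sends and receives $O\big(\ell^3(T+\kappa B')\big)$ bits.*

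We first prove a lemma for arbitrary targets within the norm bound of Section IV-B. They may depend on all earlier events, but not on future coins. Summing over the steps taken so far, define

$$H=\sum w\|r\|^2,\qquad S=\sum w,\qquad P(z)=\sum w\big(2\langle r,u\rangle-3D\big).$$

Write $B'(z)=B(z)+\ln(4/p)$.

**Lemma 1.** *With probability at least $1-3p/4$, the following holds for every codeword $z$, at every time up to which all probes have been accurate:*

$$P(z)\le48B'(z), \tag{3}$$

*and the number of steps is*

$$O\big(\ell(H+S+T)+B'(z)+\max\{0,-P(z)\}\big). \tag{4}$$

*Proof.* Fix a step. Let $\mathbb E$ denote expectation over the vector $\sigma$ of its final projection, given everything earlier. Put

$$h=2\eta wb\langle\sigma,u\rangle,\qquad q=\eta wD,$$

so that $\varphi=e^{h-q}$. Since $wb^2\le1$, we have $|h|\le|G|$ for $G=2\eta\sqrt w\langle\sigma,u\rangle$. This is a Rademacher sum of variance at most $4\eta q$. Hence, for all real $a$,

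$$\mathbb Eh^2\le4\eta q,\qquad \mathbb E\cosh(ah)\le e^{2a^2\eta q}. \tag{5}$$

As $e^h-1-h\le2(\cosh h-1)$, it follows that

$$\mathbb E(e^h-1-h)\le2(e^{2\eta q}-1). \tag{6}$$

*Total mass.* Use the identity

$$\varphi-1-h=e^{-q}(e^h-1-h)-(1-e^{-q})(1+h).$$

By (6), the first term has expectation at most $4\eta q$. The second term, with its sign, is at most $h^2/2-(1-e^{-q})/2$. Since $1-e^{-q}\ge qe^{-q/2}$,

$$\mathbb E(\varphi-1-h)\le6\eta q-\tfrac12qe^{-q/2}.$$

Now average over $\pi$. The choice of center gives $\mathbb E_\pi h=0$ for every $\sigma$, and $w\le\tau$ gives $\mathbb E_\pi[De^{-q/2}]\ge Q/2$. Therefore

$$\mathbb E\,\mathbb E_\pi\varphi\le1+\eta wQ\,(6\eta-\tfrac14)=1.$$

So the unnormalized mass $Z=\sum_z2^{-B(z)}\prod\varphi(z)$ is a nonnegative supermartingale starting at most at $1$. By Ville's inequality, except with probability $p/4$,

$$Z\le4/p\quad\text{at all times}. \tag{7}$$

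*Mass of one codeword.* Let $h'$ be an independent copy of $h$. Jensen's inequality, symmetry, convexity of $\cosh$ and (5) give

$$\mathbb Ee^{\mathbb Eh-h}\le\mathbb E\cosh(h'-h)\le\mathbb E\cosh(2h)\le e^{q}.$$

Thus $\sum_z2^{-B(z)}\exp\sum(\mathbb Eh-h-q)$ is also a supermartingale. Except with probability $p/4$, for all $z$ and at all times,

$$\sum h\ge\sum(\mathbb Eh-q)-B(z)\ln2-\ln(4/p). \tag{8}$$

After an accurate probe, Hoeffding's inequality gives $\Pr(|\langle\sigma,r\rangle|>\sqrt\ell R)\le2e^{-\ell/2}$. Clipping the exact projection therefore causes mean squared error at most $2d\|r\|^2e^{-\ell/2}\le1/4$. Including rounding, $\mathbb E(b-\langle\sigma,r\rangle)^2\le1$. By Cauchy–Schwarz and $2\|u\|\le D$,

$$\mathbb Eh\ge2\eta w(\langle r,u\rangle-\|u\|)\ge2\eta w\langle r,u\rangle-q.$$

Insert this in (8), and bound $Z$ below by the term belonging to $z$:

$$\ln Z\ge\eta P(z)-2B(z)\ln2-\ln(4/p). \tag{9}$$

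Together, (7) and (9) prove (3).

*Number of steps.* By (2), a step with $w=1/(\ell R^2)$ adds at least $1/(2\ell)$ to $H+S$. At most $T$ steps exhaust the weight of a round. So the number $N_1$ of steps with $w<\tau$ is at most $2\ell(H+S)+T$.

It remains to bound the number $N_2$ of steps with $w=\tau$. By (5), $\mathbb E|h|\le2\sqrt{\eta q}\le\frac12+2\eta q$. With (6), this gives

$$\mathbb Ee^h\le\tfrac32+3(e^{2\eta q}-1)\le\tfrac32e^{4\eta q}.$$

Hence $\mathbb E\varphi\le\frac32e^{-q/2}$. Recentering at the new mean can only decrease a second moment. Consequently a step multiplies $ZQ$, in expectation, by at most $3/2$, and by at most $3/4$ if $w=\tau$.

Since $1\le Q\le2\Lambda^2$, beginning a new round multiplies $ZQ$ by at most $2\Lambda^2$. The type of each step is fixed before its final projection. Therefore, with $t$ the current round,

$$ZQ\,(2/3)^{N_1}(4/3)^{N_2}(2\Lambda^2)^{-t}$$

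is a nonnegative supermartingale starting at most at $1$. Except with probability $p/4$, it never exceeds $4/p$. In that case

$$N_2\ln\tfrac43\le N_1\ln\tfrac32+T\ln(2\Lambda^2)+\ln(4/p)-\ln Z.$$

Substituting (9) proves (4). ∎

*Proof of Theorem 1.* Each $y_t$ is an average of codeword entries, so $\|y_t\|\le\Lambda$. Also $\tilde x_1=x_1$, and (1) gives $\rho_t^2\le\kappa$ for $t\ge2$. Thus every target has norm at most $3\sqrt\kappa\Lambda$, as required.

Work on the event of Lemma 1, at any time up to which all probes have been accurate. For a step in round $t$ with center $y$, write

$$e=y-x_t,\qquad e'=\tilde x_t-x_t,\qquad \xi=z_t-x_t,\qquad v=e'-e.$$

Then $r=Av$ and $u=\xi-e$. Expanding $\|e'\|^2=\|e+v\|^2$ gives

$$\begin{aligned}
2\langle v,u\rangle&=2\langle v,\xi\rangle+\|v\|^2+\|e\|^2-\|e'\|^2\\
&\ge\tfrac12\|v\|^2+\|e\|^2-\|e'\|^2-2\|\xi\|^2.
\end{aligned} \tag{10}$$

Let $E_t=(W\omega_t)^{-1}\sum w\|e\|^2$, summed over the steps so far in round $t$, and let $E_0=0$. For a completed round, Jensen's inequality gives $\|y_t-x_t\|^2\le E_t$. Assumption 1 then gives $\|e'\|^2\le\rho_t^2E_{t-1}$ throughout round $t$. Summing over the rounds begun so far and using (1),

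$$\sum w(\|e\|^2-\|e'\|^2)\ge W\sum_t\omega_t(E_t-\rho_t^2E_{t-1})\ge W\sum_tE_t. \tag{11}$$

We also have $D\le2\|e\|^2+2\|\xi\|^2+1$ and

$$\sum w\|e\|^2\le\kappa W\sum_tE_t,\qquad \sum w\|\xi\|^2\le\kappa WT,\qquad S\le\kappa WT.$$

Combining these with (10) and (11) yields

$$\begin{aligned}
P(z)&\ge\frac{H}{2A}+(A-6\kappa)W\sum_tE_t-(2A+9)\kappa WT\\
&\ge\frac{H}{14\kappa}+\frac{B'}{\kappa T}\sum_tE_t-23B'.
\end{aligned} \tag{12}$$

By (3), $H=O(\kappa B')$ and $\sum_tE_t\le71\kappa T$. Moreover, $S\le B'$ and $P(z)\ge-23B'$. So (4) bounds the number of steps by some $N^*=O(\ell(T+\kappa B'))$.

The first $N^*+1$ probes are all accurate except with probability $(N^*+1)e^{-\ell}\le p/4$. When they are, a step numbered $N^*+1$ cannot occur, so all rounds finish. The error is then at most $\sqrt{71\kappa}\le9\sqrt\kappa$. Each step costs $O(\ell^2)$ bits per client. ∎

Inequality (10) contains no product of $\|e\|$ and $\|\xi\|$. This is why the description error is amplified by $\sqrt\kappa$ rather than $\kappa$.

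## V. Beyond Stable Training

Without stability, the same steps compete with descriptions of the targets that actually occur. Set $\kappa=1$ in Section IV-B and remove the limit on weight per round. End a round as soon as a probe returns $R\le14$, and output the current center.

**Theorem 2 (Tracking).** *Let the targets be averages of client vectors, chosen adaptively from a set $\mathcal X$ without knowledge of future coins. Suppose that $\mathcal X$ and all codeword entries lie in the ball of radius $\Lambda\delta$, and that all lengths are at most $B$. Suppose also that every sequence in $\mathcal X$ stays within $\delta$ of some codeword in every round.*

*Then, with probability at least $1-p$, $\|y_t-\tilde x_t\|\le2\delta$ for all $t$, and each client exchanges*

$$O\Big(\ell^3\big(T+\min\{B'(z):\ \max_t\|z_t-\tilde x_t\|\le\delta\}\big)\Big)$$

*bits.*

*Proof.* Take $\delta=1$ and $v=\tilde x_t-y$, so $r=7v$. By (2), a round ends only if $\|v\|\le2$, and a step is completed only if $\|v\|>5/3$.

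Let $z$ be any codeword within $1$ of all targets so far. At each completed step,

$$2\langle r,u\rangle-3D=7\|v\|^2+4\|u\|^2-7\|\tilde x_t-z_t\|^2-3\ge3\|v\|^2.$$

Thus $P(z)\ge3H/49$, and also $S\le H$. Lemma 1 bounds the number of steps by $O(\ell(T+B'(z)))$, and there are at most $T$ additional probes. Such a $z$ always exists and has length at most $B$, so the union bound over probes applies as before. ∎

For an application, let $F$ be $L$-smooth and bounded below, and let $\tilde x_{t+1}=\tilde x_t-\gamma g_t$ with $\tilde x_0=0$. Here $g_t$ is the clients' average stochastic gradient at $y_t$, assumed unbiased with $\|g_t\|\le G$. Each client accumulates its own share. For $\gamma\le1/(2L)$, the standard error-feedback inequality [4], [5] reads

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(y_t)\|^2\le\frac{4(F(0)-\inf F)}{\gamma T}+2\gamma LG^2+\frac{2L^2}T\sum_{t<T}\mathbb E\|\tilde x_t-y_t\|^2 .$$

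Apply Theorem 2 with $\mathcal X$ the ball of radius $\gamma GT$ and $p=1/(4\Lambda^2)$, cutting the protocol off at its step bound. The last term is then at most $10L^2\delta^2$. Choosing $\gamma=\Theta(T^{-1/2})$ and $\delta=\Theta(T^{-1/4})$ gives the usual $O(T^{-1/2})$ rate, with no assumption about skipped updates.

## VI. Both Factors Are Necessary

In this section, two clients hold convex $1$-smooth losses $F_1,F_2$ whose average is $1/\kappa$-strongly convex, and $\Phi_t^i(x)=x-\nabla F_i(x)$. Assumption 1 holds with $\rho_t=1-1/\kappa$, so the sensitivity is at most $\kappa$. If $x^*$ minimizes the average loss, then

$$\sum_{t=1}^T\|x_t-x^*\|^2\le\kappa\|x^*\|^2. \tag{13}$$

The lower bounds allow unlimited computation, interaction and randomness, and the output may be produced at the end. A protocol must succeed with probability at least $0.9$ on every instance in the family. We write $\bar y$ for the time average of its output.

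**Theorem 3 (Error).** *For $\kappa\ge2$, $T=\lceil300\kappa^2\rceil$ and all sufficiently large $d$, there are a one-bit code and a family of runs, each within $\delta=3$ of a codeword, for which error at most $\sqrt\kappa\,\delta/30$ requires $\Omega(d)$ bits.*

*Proof.* Choose $N=2^{\Omega(d)}$ unit vectors $a_j\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Client 1 holds an index $i$. Client 2 holds signs $s_1,\dots,s_N$.

Put $c_j=(a_j,\ s_j/(2\sqrt\kappa))$, and let $\mathcal C$ be the convex hull of these points. For $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$, define

$$F_1(x)=\tfrac12\|x'-3a_i\|^2+\frac{(x'')^2}{\kappa},\qquad F_2(x)=\max_{c\in\mathcal C}\big(\langle c,x\rangle-\tfrac12\|c\|^2\big).$$

The gradient of $F_2$ is the projection onto $\mathcal C$, so the smoothness and convexity requirements hold.

We claim that $x^*=(2a_i,\ -s_i\sqrt\kappa/4)$. Directly, $\nabla F_1(x^*)=-c_i$. For $j\ne i$,

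$$\langle x^*-c_i,\ c_j-c_i\rangle\le-\frac12+2\Big(\frac18+\frac1{4\kappa}\Big)\le0.$$

Hence $\nabla F_2(x^*)=c_i$, which proves the claim.

Since $\|x^*\|^2\le3\kappa$, (13) puts the run within $0.1$ of the constant trajectory $x^*$. The run is therefore within $3$ of one of the two constant trajectories $(0,\pm\sqrt\kappa/4)$, which form the code.

On success, $\|\bar y-x^*\|\le\sqrt\kappa/10+0.1<\sqrt\kappa/4$. So the last coordinate of $\bar y$ reveals $s_i$. Computing $s_i$ with constant advantage from one message sent by the holder of the signs requires $\Omega(N)$ bits, even with public coins [14]. An interactive $k$-bit protocol gives such a message of $O(2^k)$ bits, namely that party's entire strategy. Thus $k=\Omega(\log N)=\Omega(d)$. ∎

**Theorem 4 (Communication).** *Let $\kappa\ge16$, $M\ge1$ and $T=\lceil200\kappa(M+1)^2\rceil$. For every integer $s\ge1$, there are a code with lengths $B=\Theta(s\log\kappa)$ and a family of runs, each within $\delta=\sqrt{\kappa s/T}$ of a codeword, for which error at most $M\delta$ requires $\Omega(\kappa B/\log\kappa)$ bits.*

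Here $T$ does not grow with $s$, so the additive $T$ in Theorem 1 does not account for this bound.

*Proof.* Use $s$ blocks of $m=\lfloor\kappa/8\rfloor$ coordinates. The clients hold bits $\alpha_c$ and $\beta_c$ for each coordinate $c$. Each block contains exactly one *special* coordinate, where $\alpha_c=\beta_c=1$. Define

$$F_1(x)=\frac14\sum_c(1-\alpha_c)x_c^2+\frac1{4m}\sum_{\text{blocks }I}\Big(\sum_{c\in I}x_c-1\Big)^2,$$

and define $F_2$ likewise with $\beta$. Both are convex and $1$-smooth.

For a vector $v$ supported on one block, let $v'$ be its nonspecial part and $\Sigma$ its coordinate sum. The Hessian form of the average loss is at least $\|v'\|^2/4+\Sigma^2/(2m)$. Also $\|v\|^2\le2m\|v'\|^2+2\Sigma^2$. So the average loss is $1/(8m)$-strongly convex.

Its minimizer $x^*$ is the indicator of the special coordinates. The $m^s$ possible constant trajectories $x^*$ form a code with $B=s\log_2m$. By (13), the run is within $\delta$ of its codeword.

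On success, $\|\bar y-x^*\|^2\le(M+1)^2\delta^2\le s/200$. Decode each block by its largest coordinate. A wrong block contributes at least $1/2$ to the squared distance. Hence the expected fraction of correct blocks is at least $0.89$.

We show that this requires $\Omega(sm)$ bits, following the information method of Bar-Yossef et al. [15]. Independently for each $c$, let $\Delta_c$ select a uniformly random client. That client receives a fair bit, and the other receives $0$. In each block, the clients then overwrite a publicly chosen uniform position with $(1,1)$. They run the given $k$-bit protocol on the result, without telling it these positions.

Let $\Pi$ consist of the planted positions, the public coins and the transcript. Let $I_c=I(\alpha_c,\beta_c;\Pi\mid\Delta)$, using the bits before overwriting. The pairs are independent given $\Delta$, so $\sum_cI_c\le k$.

Fix $c$. Let $\mathsf P_{\alpha\beta}$ be the law of $(\Pi,\Delta_{-c})$ when pair $c$ is set to $(\alpha,\beta)$, with the protocol always cut off after $k$ bits. Given $\Delta_{-c}$, each client can sample its other bits privately. These are therefore the transcript laws of a protocol with one input bit per party. For Hellinger distance $\mathsf h$, the information bound and the cut-and-paste lemma of [15] state that

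$$I_c\ge\tfrac12\big(\mathsf h^2(\mathsf P_{00},\mathsf P_{10})+\mathsf h^2(\mathsf P_{00},\mathsf P_{01})\big),\qquad \mathsf h(\mathsf P_{00},\mathsf P_{11})=\mathsf h(\mathsf P_{01},\mathsf P_{10}).$$

All four laws are thus within total variation distance $O(\sqrt{I_c})$ of each other.

Consider the event that the block containing $c$ is decoded as its planted position, and average over uniform $c$. Under the original distribution, which is a mixture of $\mathsf P_{00},\mathsf P_{01},\mathsf P_{10}$, its probability is at least $0.89$. Under $\mathsf P_{11}$, the position $c$ and the planted position are exchangeable, and they coincide with probability $1/m$. The probability is then at most $(1+1/m)/2\le3/4$.

So the average of $\sqrt{I_c}$ is bounded below by a positive constant. By Jensen's inequality, $k=\Omega(sm)=\Omega(\kappa B/\log\kappa)$. ∎

## VII. Implementation for Freezing Schedules

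A *freezing schedule with $K$ updates* is a sequence $z_0=0,z_1,\dots,z_T$ with at most $K$ pairs $(t,j)$ such that $z_t^j\ne z_{t-1}^j$. Parameters may freeze and resume any number of times.

**Corollary 1.** *Suppose Assumption 1 holds, $\|x_t\|\le\Lambda\delta$ for all $t$, and some freezing schedule with $K$ updates satisfies $\|z-x\|_T\le\delta$. Given $K$ and $\delta$, PS achieves error at most $14\sqrt\kappa\,\delta$ with probability at least $1-p$, using*

$$O\Big(\big(T+\kappa(K+1)\big)\log^4\frac{2ndT\kappa\Lambda}{p}\Big)$$

*bits per client. Each client represents $\pi$ by $O(\Lambda d^{3/2})$ numbers.*

*Proof.* Clip the schedule coordinatewise to $[-\Lambda\delta,\Lambda\delta]$, and round to multiples of $\delta/\sqrt d$. This adds no updates and increases the error to at most $3\delta/2$. Each coordinate now takes one of $m=O(\Lambda\sqrt d)$ values.

Let the coordinates be independent Markov chains starting at $0$. In each round, a chain is redrawn uniformly from the grid with probability $1/(2dT)$, and otherwise stays put. Define $B(z)$ as minus the binary logarithm of the probability of $z$. The rounded schedule has

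$$B(z)\le1+K\log_2(2dTm).$$

We may assume $K\le dT$. Apply Theorem 1 with accuracy $3\delta/2$ and radius $O(\Lambda\sqrt d\,\delta)$.

Each $\varphi$ is a product over coordinates and depends only on $z_t$. So $\pi$ remains a product, and it suffices to store the $d$ current marginals and advance them by the Markov transition between rounds. ∎

In real arithmetic, a step then takes $O(dm+d\ell)$ operations, plus the solution of one monotone scalar equation for $\tau$. The projections sent by clients do not depend on $\pi$. They can therefore be sent in batches of doubling size, giving $O(\ell)$ exchanges per round. No masks or indices are sent, and the server only adds integers.

## VIII. Additional Related Work

PS uses exponential weights [16]. Its linear-minus-quadratic exponent is related to Q-aggregation [17] and to the MetaGrad potential [18]. The Markov prior in Section VII is the fixed-share prior of Herbster and Warmuth [19]. Having every client derive the same decisions from synchronized information follows APF [1].

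Ghadiri et al. [20] study the worst-case bit complexity of distributed convex optimization. Our bounds instead depend on the description length of the individual run.

## IX. Discussions

*Scope.* Theorem 1 concerns PS and does not show that APF itself attains these bounds. Under PS, mature parameters cost almost no communication, but their shared values may still move. For deep networks, $\kappa$ may be too large for Theorem 1 to help. Theorem 2 then applies, although its benchmark is a trajectory that the protocol itself influences.

*Costs.* Theorem 1 takes the stability factors, the radius, $B$ and $\delta$ as inputs. A general code may require exponential computation, and even the freezing code needs more memory than the model. We have not optimized the logarithmic factors, and we report no experiments.

## X. Conclusion

A bounded federated run with known sensitivity $\kappa$ and a $B$-bit description can be followed with $\tilde O(T+\kappa B)$ bits per client, at $O(\sqrt\kappa)$ times the description's error. In the worst case, the error factor is optimal up to a constant and the communication factor up to logarithms. In particular, when training contracts by a constant factor per round, clients obtain the savings of a clairvoyant freezing schedule, up to logarithmic factors and a polylogarithmic cost per round, without predicting which parameters have matured.

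## References

[1] C. Chen, H. Xu, W. Wang, B. Li, B. Li, L. Chen, and G. Zhang, "Synchronize only the immature parameters: Communication-efficient federated learning by freezing parameters adaptively," *IEEE Trans. Parallel Distrib. Syst.*, 2024, doi:10.1109/TPDS.2023.3241965.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NeurIPS*, 2018.

[4] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, 2020.

[5] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," in *Proc. NeurIPS*, 2021.

[6] D. Rothchild et al., "FetchSGD: Communication-efficient federated learning with sketching," in *Proc. ICML*, 2020.

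[7] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," 2023, arXiv:2309.13307.

[8] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed learning with sublinear communication," in *Proc. ICML*, 2019.

[9] K. Yi and Q. Zhang, "Multi-dimensional online tracking," in *Proc. SODA*, 2009.

[10] M. Tang, F. Li, and Y. Tao, "Distributed online tracking," in *Proc. SIGMOD*, 2015.

[11] S. Jalali and A. Maleki, "From compression to compressed sensing," *Appl. Comput. Harmon. Anal.*, 2016.

[12] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. ICML*, 2016.

[13] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[14] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, 1999.

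[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[16] V. Vovk, "Aggregating strategies," in *Proc. COLT*, 1990.

[17] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, 2012.

[18] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," in *Proc. NeurIPS*, 2016.

[19] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, 1998.

[20] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.
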